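# Minimum Number of Joints for Zero Reaction Tracking by Free-Floating Serial Revolute Manipulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive zero reaction controller of Xu, Wang, Zhang and Yang assumes at least $m+3$ joints for a spatial task of dimension $m$. This paper determines how far that count can be lowered. We consider all serial revolute arms with solid rigid links, disregarding joint limits and collisions, and ask that an open set of end-effector trajectories be tracked without rotating the spacecraft. At zero angular momentum, the minimum is four joints for position, five for orientation and eight for pose. One explicit eight-joint arm and two locked versions of it attain these numbers. The lower bounds hold for every geometry, mass distribution and momentum, even when the trajectory is known in advance. For pose, every fixed arm with at most eight joints fails for almost every payload, so the count of nine is optimal when arbitrary payloads must be carried.

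## I. INTRODUCTION

A manipulator on a free-floating spacecraft usually turns the spacecraft when it moves. This disturbs antennas and sensors, and correcting it costs propellant or wheel capacity. Extra joints can cancel the reaction, but each one adds an actuator that must be launched and can fail. It is therefore useful to know how many are needed.

Nenchev, Umetani and Yoshida used redundancy to combine end-effector tracking with attitude keeping [2], which led to the reaction null-space (RNS) method [3]. Xu, Wang, Zhang and Yang made the method adaptive [1]. They assume $n\ge d_1+d_2$ joints, where $d_1$ and $d_2$ are the dimensions of the attitude and end-effector tasks. In space this means six joints for position or orientation and nine for pose. Recent work keeps one joint for each protected base coordinate [4], or frees joints by protecting fewer attitude axes [5].

Reactions can also be reduced by mechanical design. Papadopoulos and Abu-Abed [6] and Fattah and Agrawal [7] chose geometric and inertial parameters so that suitably constrained joint motions are reactionless. These are the closest precedents for our construction. Other designs use closed chains [8] or a separately driven balancing body [9]. De Jong, Müller and Herder derived balance conditions for given spatial linkages [10]. To our knowledge, the minimum joint count over all serial arms has not been determined, and no eight-joint serial arm for zero reaction pose tracking has been given.

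Counting equations does not settle the question. A special mass distribution may make the three momentum constraints dependent. It may do so only on a hypersurface of configurations, on which a controller could remain. A lower bound must exclude all such designs, including those that let the spacecraft translate.

Under the assumptions in the abstract, we obtain the following counts.

| Task | Assumed in [1] | Minimum |
|---|---|---|
| Position, zero momentum | 6 | **4** |
| Orientation, zero momentum | 6 | **5** |
| Pose, zero momentum | 9 | **8** |
| Pose, one arm for all payloads | 9 | **9** |

The construction uses counterweights, two counter-rotors and the type of inertia tensor that occurs in the Hess top [11]. The lower bound uses the pitch of the momentum screw. It also examines a complex configuration curve at infinity, an idea taken from the bond theory of linkages [12].

Section II gives the model. Section III contains the design and the lower bounds. Section IV works out an example, and Section V concludes.

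## II. PRELIMINARIES

### A. Dynamics

The spacecraft (body 0) and links $1,\dots,n$ form a serial chain with revolute joint angles $\phi\in\mathbb T^n$ and unit axes $a_1,\dots,a_n$. Each body is rigid and *solid*, meaning that its mass does not lie in a plane. Equivalently, its second moment $\Sigma=\int yy^T dm$ about its center of mass (CM) is positive definite. Its inertia tensor is $(\operatorname{tr}\Sigma)E-\Sigma$, where $E$ is the identity. Any positive mass, CM and $\Sigma\succ0$ are realized by a uniform ellipsoid.

Conservation of angular momentum about the system CM reads
$$R_b\big(H_b\omega_b+A(\phi)\dot\phi\big)=p_0. \tag{1}$$
Here $R_b$ and $\omega_b$ are the spacecraft attitude and angular velocity, $H_b\succ0$ is the locked inertia, and $A=[h_1,\dots,h_n]$ is the coupling inertia matrix, called $H_{bm}$ in [1].

Let $y$ be the position of a mass element in the spacecraft frame. Let $M$ be the total mass, and let $m_0,c_0$ be the mass and CM of the spacecraft. With integrals taken over the links,
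$$A\dot\phi=\int y\times\dot y\,dm-\frac1M\,s\times\dot s-c\times\dot s,\qquad s=\int y\,dm,\quad c=\frac{m_0}{M}c_0. \tag{2}$$
Thus $A$ depends on each body only through its moments of order at most two. Locking joints merges bodies and gives another arm of the same class.

### B. Kinematics

The task space $\mathcal X$ is $\mathbb R^3$, $SO(3)$ or $\mathbb R^3\times SO(3)$, of dimension $m=3,3,6$. The map $f:\mathbb T^n\to\mathcal X$ gives the position of a point of the last link, the orientation of that link, or both, in spacecraft axes. Positions are measured from the system CM, so linear momentum plays no role. The desired attitude is $R_b=E$. Both $f$ and $A$ are trigonometric polynomials.

### C. Reaction of a pair of joints

Lock all joints except two, with nonparallel axes $a,b$ and angles $\theta,\psi$, in that order. Work in the frame of the middle link, with the origin on the first axis and
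$$a=(0,0,1),\quad b=(S,0,C),\quad N=(C,-i,-S),\quad K=(1,i,0),$$
where $S\ne0$ and $S^2+C^2=1$. Products are extended complex bilinearly, so
$$N\cdot N=N\cdot b=0,\quad N\cdot a=-S,\quad b\times N=iN,\quad N\times\bar N=2ib.$$
Write $z=e^{i\theta}$ and $\zeta=e^{i\psi}$. A prime denotes $\partial/\partial\psi$, and "c.c." denotes the conjugate terms, with $\bar\zeta=\zeta^{-1}$.

Each link particle moves as $y=y_0+(\eta\zeta N+\text{c.c.})$. On the middle link $\eta=0$, and on the last link $y_0$ lies on the second axis. With suitable zeros of the angles, $s$ and the part $r$ of $c$ normal to $a$ are
$$s=s_0+\epsilon(\zeta N+\text{c.c.}),\qquad r=\varrho(zK+z^{-1}\bar K),\qquad \epsilon,\varrho\ge0.$$
Here $\varrho=0$ means that the base CM is on the first axis, and $\epsilon=0$ means that the last CM is on the second axis.

Let $\mu$ be the link mass together with a point mass $-M$ at $s/M$. Put
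$$\gamma=4\int|\eta|^2d\mu,\qquad \sigma=\int\eta^2d\mu,\qquad g=\int\eta\,y_0\,d\mu\ \in\ \epsilon\mathbb R^3+\mathbb Cb.$$
By (2), the two columns of $A$ are
$$h_a=H-c\times(a\times s),\qquad h_b=G-c\times s', \tag{3}$$
where $H=\int y\times(a\times y)\,d\mu$ and $G=\int y\times y'\,d\mu$ depend only on $\psi$. Expansion gives, with $H_0$ constant,
$$\begin{aligned}G&=\gamma b+(i\zeta\,g\times N+\text{c.c.}),\\ H&=H_0+\big(\zeta\,[\,2(g\cdot N)a-(g\cdot a)N+Sg\,]+\zeta^2\sigma SN+\text{c.c.}\big).\end{aligned} \tag{4}$$
If the origin is chosen so that $c\cdot a=0$, then
$$h_a=H-(r\cdot s)a,\qquad h_b=G-r\times s'. \tag{5}$$

By Cauchy–Schwarz, $\int|\dot y|^2d\mu\ge(m_0/M)\int|\dot y|^2dm$. Hence, for real $\psi$,
$$\begin{bmatrix}a\cdot H&a\cdot G\\ a\cdot G&\gamma\end{bmatrix}\succ0. \tag{6}$$
Since the last link is solid and $\epsilon$ is real, we also have
$$\gamma-4\operatorname{Re}\sigma=8\int(\operatorname{Im}\eta)^2dm>0. \tag{7}$$

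The formula for $h_a$ applies equally to a single free joint. It shows that $a_k\cdot h_k$ is a positive constant plus a sinusoid of mean zero in $\phi_k$. This gives the following property.

**(P)** The column $h_k$ cannot vanish along an arc on which only $\phi_k$ varies.

A *reactionless arc* of a pair is a regular smooth curve along which $h_a\dot\theta+h_b\dot\psi=0$. By (P), neither angle is constant on any subarc.

## III. ZERO REACTION TRACKING WITH THE FEWEST JOINTS

### A. Problem Formulation

As in [1], the joint velocities are the inputs. Given $p_0$, call a smooth trajectory $x_d:[0,1]\to\mathcal X$ *trackable* if some absolutely continuous $\phi$ satisfies
$$f(\phi(t))=x_d(t),\qquad A(\phi(t))\dot\phi(t)=p_0\quad\text{a.e.} \tag{8}$$
The joint motion and its initial value may depend on the whole of $x_d$. We seek the least $n$ for which some arm can track a nonempty $C^\infty$-open set of trajectories.

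Call an arm *obstructed* if, for each $p_0$, the $n$-jets $(x_d,\dot x_d,\dots,x_d^{(n)})(t)$ of all trackable trajectories lie in one closed nowhere dense set of jets. Evaluation of a jet is continuous and open. The trackable trajectories of an obstructed arm are therefore nowhere dense.

*REMARK 1.* Obstruction also excludes the asymptotic objective of [1]. Suppose that $x_d$ has period $T$, that $\dot\phi$ is bounded, and that $\omega_b$, the attitude error and the tracking error tend to zero. A subsequence of the shifts $\phi(\cdot+kT)$ converges locally uniformly, and its derivatives converge weak-*. By (1), the limit satisfies (8). So the smooth $T$-periodic trajectories for which any controller with bounded joint rates succeeds are nowhere dense.

### B. Arm Design for Zero Momentum

Joints 1–4 have the direction $v$, fixed in the spacecraft. Joint 5 has the direction $w\perp v$. Joints 6–8 have the direction $u$, at $30^\circ$ to $w$. Let $d_k$ be a unit vector fixed in link $k$ and normal to $a_k$. Axis $k$ passes through $o_k$, where
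$$o_1=o_2,\qquad o_3=o_2+d_2,\qquad o_4=o_5=o_6=o_7=o_3+d_3,\qquad o_8=o_7+d_7.$$
The tool point is $o_8+d_8$. Links 1 and 6 lie between coaxial joints and serve as rotors. Table I gives the masses, with
$$\Sigma_*=100\,ww^T-40\,uu^T+20E.$$

**TABLE I. Parameters of the eight-joint arm**

| Link $k$ | Mass | CM | $\Sigma$ | Mass of links $k,\dots,8$ | Their $\Sigma$ |
|---|---|---|---|---|---|
| 8 | 1 | $o_8$ | $E$ | 1 | $E$ |
| 7 | 1 | $o_7-d_7$ | $3E-2d_7d_7^T$ | 2 | $4E$ |
| 6 | 1 | $o_6$ | $E$ | 3 | $5E$ |
| 5 | 1 | $o_5$ | $\Sigma_*-5E$ | 4 | $\Sigma_*$ |
| 4 | 1 | $o_4$ | $E$ | 5 | $\Sigma_*+E$ |
| 3 | 5 | $o_3-d_3$ | $11E-10d_3d_3^T$ | 10 | $\Sigma_*+12E$ |
| 2 | 10 | $o_2-d_2$ | $21E-20d_2d_2^T$ | 20 | $\Sigma_*+33E$ |
| 1 | 1 | $o_1$ | $E$ | 21 | $\Sigma_*+34E$ |

All links are solid. For link 5, the eigenvalue normal to the plane of $u,w$ is $15$. In that plane the matrix is $\left[\begin{smallmatrix}50&25\sqrt3\\25\sqrt3&40\end{smallmatrix}\right]$, whose determinant is $125$.

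Going down the table shows that links $k,\dots,8$ have their common CM at $o_k$ in every configuration. The parallel axis theorem gives the last column. Hence the system CM is fixed in the spacecraft, and $h_k$ is the composite inertia tensor applied to $a_k$.

The inertia tensor belonging to $\Sigma_*$ is $I_*=100(E-ww^T)+40uu^T$. It satisfies
$$I_*v=100v+40(u\cdot v)u,\qquad I_*w=20\sqrt3\,u.$$
So rotations about three independent axes produce momentum in only two directions, and these are the directions of the rotors.

The pose depends only on
$$q=(\phi_1+\phi_2,\ \phi_3,\ \phi_4,\ \phi_5,\ \phi_6+\phi_7,\ \phi_8).$$
Table I gives
$$\begin{aligned}\tfrac12A\dot\phi={}&\big[\dot\phi_1+83\dot q_1+62\dot q_2+51\dot q_3\big]\,v\\&+\big[\dot\phi_6+20(u\cdot v)(\dot q_1+\dot q_2+\dot q_3)+10\sqrt3\,\dot q_4+4\dot q_5+\dot q_6\big]\,u.\end{aligned} \tag{9}$$
For any motion $q(t)$, we choose $\dot\phi_1$ and $\dot\phi_6$ to make both brackets vanish.

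The six joint twists span the rotations about $v,w,u$ through $o_4$ and the translations along $v\times d_2$, $v\times d_3$ and $u\times d_7$. The pose map is therefore a local diffeomorphism in $q$ on the dense open set
$$\det(v,d_2,d_3)\,\det(v,w,u)\,\det(v,u,d_7)\ne0. \tag{10}$$

Locking joints 3, 4 and 8 leaves five joints. Their orientation map has rank three wherever $\det(v,w,u)\ne0$.

Locking joints 1–4 instead leaves four joints and removes the first bracket in (9). Their position map has rank three wherever $\det(u,d_7,d_8)\det(u,w,d_7+d_8)\ne0$.

This proves the first result.

**Theorem 1.** *Let $p_0=0$. On any spacecraft, the arm of Table I executes every smooth motion $q(t)$ without rotating the spacecraft or displacing it relative to the system CM. In particular, it tracks every smooth trajectory in some open set of poses. Its five-joint and four-joint versions do the same for orientation and position, respectively.*

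*REMARK 2.* An initial attitude error can be removed without knowing the spacecraft inertia. With $q$ fixed, unit rotor rates produce the constant angular velocities $-2H_b^{-1}v$ and $-2H_b^{-1}u$, which can be measured. They are independent because $|u\cdot v|\le1/2$. Finitely many rotations about them reach any attitude, as in two-wheel reorientation [14]. Tracking by (9) can then begin.

### C. Lower Bound for All Geometries and Mass Distributions

The argument has four steps. The first reduces tracking to a rank condition. The next two analyze pairs of joints, and the last excludes the rank condition by using three joints.

#### 1) Reduction to a rank condition

We show that an arm that is not obstructed has a nonempty smooth submanifold $Z\subset\mathbb T^n$ at every point of which
$$df(TZ)=T\mathcal X,\qquad \dim(TZ\cap\ker A)\ge m. \tag{11}$$

We use standard facts about semialgebraic sets [13]. Such a set is a finite union of smooth semialgebraic manifolds, called strata. Projection and closure do not raise dimension. The dimension of a family with fibers of constant dimension is that of the base plus that of a fiber. By induction on dimension, strata can be refined to make the ranks used below constant.

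Suppose that no $Z$ satisfies (11), and fix $p_0$. Embed $\mathbb T^n$ and $\mathcal X$ as real algebraic sets. Stratify $\mathbb T^n$ so that both dimensions in (11) are constant on each stratum. The strata on which $df$ is not onto have images of dimension less than $m$. Let $\mathcal X_0$ be the union of these images.

For a stratum $X$ of tuples $(\phi,x,\dots,x^{(k)})$, define
$$V=\{\text{vectors in }TX:\ A\,\delta\phi=0,\ \ \delta x=\dots=\delta x^{(k-1)}=0\}.$$
For each $k$ we construct finitely many such strata with
$$\dim X\le n+k(m-1),\qquad \dim V\le m-1. \tag{12}$$
They will contain the tuple of every solution of (8) at almost every time when $x_d(t)\notin\mathcal X_0$. For $k=0$, take the graphs of $f$ over the remaining strata of $\mathbb T^n$.

Given $X$, refine it so that the map $\delta x^{(k)}$ on $V$ has constant rank $\rho\le m-1$. Refinement preserves (12). Let $X^+$ consist of the points of $X$ together with those $x^{(k+1)}$ for which some vector $(\dot\phi,\dot x,\dots,x^{(k+1)})\in TX$ has $A\dot\phi=p_0$. The nonempty fibers of $X^+\to X$ are affine spaces of dimension $\rho$, so $\dim X^+\le\dim X+\rho$. An absolutely continuous curve is tangent to $X$ at almost every time when it lies in $X$. Hence $X^+$ contains the extended tuples.

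Stratify $X^+$ so that its projection to $X$ has constant rank on each stratum. A vector in the new space $V$ projects to a vector in the old one with $\delta x^{(k)}=0$. Such vectors form a space of dimension at most $m-1-\rho$. The kernel of the projection is tangent to a fiber and has dimension at most $\rho$. This proves (12) for $k+1$.

For $k=n$, the strata have dimension at most $nm$, while the space of $n$-jets has dimension $(n+1)m$. Take their projections to that space, add the jets based in $\mathcal X_0$, and take the closure. This set is nowhere dense. By continuity it contains the jets of every trackable trajectory at all times, so the arm is obstructed.

#### 2) Pairs with $\varrho\epsilon=0$

We show that if such a pair has a reactionless arc, then, with the origin used in (5),
$$g=0,\qquad\sigma=0,\qquad h_b\equiv\gamma b\ne0. \tag{13}$$

Here $h_b=G$ and $h_a=H-(r\cdot s_0)a$. These vectors are dependent along the arc, so $\det(a,H,G)$ vanishes on an interval of $\psi$, and hence identically.

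First, $g=\tau b$ for some $\tau\in\mathbb C$. This is immediate if $\epsilon=0$. If $\varrho=0$, then $H\times G\equiv0$. By (4), the $\zeta^2$ coefficient of
$$(N\cdot H)(b\cdot G)-(N\cdot G)(b\cdot H)$$
is $-S(g\cdot N)^2$. Thus $g\cdot N=0$, which gives the claim because $g\in\mathbb R^3+\mathbb Cb$.

Now $G=\gamma b-(\tau\zeta N+\text{c.c.})$, and the $\zeta^2$ coefficient of $\det(a,H,G)$ is $iS^2(\gamma\sigma+\tau^2)$. So $\sigma=-\tau^2/\gamma$. Comparing coefficients with (4) gives
$$H=B+\gamma^{-1}(a\cdot G)\,G$$
for a constant vector $B$. By (6), $a\cdot B>0$.

Suppose $\tau\ne0$. The values of $G$ then span $\mathbb R^3$, and $\det(a,B,G)\equiv0$ forces $B=\beta a$ with $\beta>0$. Therefore
$$h_a\times h_b=(\beta-r\cdot s_0)\,a\times G.$$
The first factor vanishes for finitely many $\theta$ and the second for finitely many $\psi$. This excludes a reactionless arc. Hence $\tau=0$, and (13) follows.

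#### 3) Pairs with $\varrho\epsilon\ne0$

Define the pitch form
$$\Pi=(H\dot\theta+G\dot\psi)\cdot P,\qquad P=(a\times s)\dot\theta+s'\dot\psi.$$
Its coefficients depend on $\psi$ but not on $c$. By (3), $\Pi=(h_a\dot\theta+h_b\dot\psi)\cdot P$. So $\Pi$ is independent of the origin and vanishes along reactionless arcs. We prove two statements:

- **(a)** $h_a\times h_b\not\equiv0$.
- **(b)** If the pair has a reactionless arc, then $\Pi\not\equiv0$.

For (a), use (5) and fix $\psi$ with $a\cdot s'=2\epsilon S\sin\psi\ne0$. As $\theta$ varies, the part of $h_a$ normal to $a$ is constant, while that of $h_b$ describes a circle of positive radius. If $h_a\times h_b\equiv0$, the constant must be zero. By (P), $h_a$ is then a nonzero multiple of $a$ for almost every $\theta$. So $h_b$ is parallel to $a$ as well, a contradiction.

For (b), we first show that a reactionless arc gives a complex angle $\psi_0$ with
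$$K\cdot s(\psi_0)=0,\qquad a\cdot H(\psi_0)=0. \tag{14}$$

By (a), a subarc lies on an irreducible algebraic curve in the variables $(z,\zeta)$. On the compact Riemann surface of this curve, the meromorphic form $h_a\,d\theta+h_b\,d\psi$ vanishes identically. The function $z$ is nonconstant, so it has a pole. We work at that point, where $d\theta=dz/(iz)$ has a simple pole and $d\psi$ has at most a simple pole.

If $\zeta$ also had a pole, (4) and (5) would give
$$N\cdot h_a\sim S\varrho\epsilon(C+1)\,z\zeta,\qquad N\cdot h_b=O(z/\zeta),$$
and the form could not vanish. If $\zeta$ had a zero, then $\bar N\cdot h_a\sim S\varrho\epsilon(C-1)z/\zeta$ and $\bar N\cdot h_b=O(z\zeta)$, with the same conclusion. Thus $\zeta$ has a finite nonzero value $e^{i\psi_0}$.

The component of the form along $a$ gives
$$(a\cdot H)\,d\theta+(a\cdot G)\,d\psi=d\big[-i\varrho\,(z\,K\cdot s-z^{-1}\bar K\cdot s)\big].$$
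The left side has at most a simple pole. The differential of a meromorphic function never has a simple pole, so both sides are regular. It follows that $zK\cdot s$ and $(a\cdot H)\,d\theta$ are regular, which proves (14). By (6), $\psi_0$ is not real.

Now suppose $\Pi\equiv0$. Subtract $(\kappa s+\lambda a)\times P$ from $H\dot\theta+G\dot\psi$, with $\kappa,\lambda$ real. This leaves $\Pi$ unchanged. It changes $a\cdot H$ by $-\kappa(K\cdot s)(\bar K\cdot s)$, so (14) persists. The form (4) also persists, with
$$\sigma\to\sigma-\kappa\epsilon^2,\qquad \gamma\to\gamma-4\kappa\epsilon^2,\qquad g\to g-\epsilon(\kappa s_0+\lambda a).$$
Choose $\kappa,\lambda$ so that $\operatorname{Re}\sigma=0$ and $a\cdot\operatorname{Re}g=0$. By (7), the new $\gamma$ is positive. Dividing $s$ by $2\epsilon$ affects neither $\Pi\equiv0$ nor (14), so we may write
$$s=\alpha+e,\qquad e=(C\cos\psi,\ \sin\psi,\ -S\cos\psi),\qquad\alpha\in\mathbb R^3.$$

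The $\dot\psi^2$ coefficient of $\Pi$ is $-2\operatorname{Im}(g\cdot b)$, so $g$ is real. Put $\xi=2g$, which is normal to $a$. For a real number $k$ and a real constant vector $B$, (4) becomes
$$G=\gamma b+\xi\times e',\qquad H=B+2(\xi\cdot e)a+S\cos\psi\;\xi+k\sin\psi\;e.$$

The $\dot\theta\dot\psi$ coefficient of $\Pi$ is
$$B\cdot e'-S(\gamma+\xi\cdot\alpha)\sin\psi+S(\xi_2-\gamma\alpha_2).$$
Its vanishing gives
$$B_2=0,\qquad \xi_2=\gamma\alpha_2,\qquad SB_3-CB_1=S(\gamma+\xi\cdot\alpha).$$

The $\dot\theta^2$ coefficient is then
$$-(B_1+S\xi_1\cos\psi)(\alpha_2+\sin\psi)+S\xi_2\cos\psi\,(\alpha_1+C\cos\psi)+k\sin\psi\,(\alpha_1\sin\psi-C\alpha_2\cos\psi).$$
Replace $\sin^2\psi$ by $1-\cos^2\psi$. The coefficients of $\sin\psi$, $1$, $\cos^2\psi$, $\sin\psi\cos\psi$ and $\cos\psi$ give, in turn,
$$B_1=0,\qquad k\alpha_1=0,\qquad C\alpha_2=0,\qquad \xi_1=0,\qquad \alpha_1\alpha_2=0.$$
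Consequently,
$$\begin{aligned}a\cdot H&=\gamma\big[\cos^2\psi+(\alpha_2+\sin\psi)^2\big]-kS\sin\psi\cos\psi,\\ K\cdot s&=\alpha_1+C\cos\psi+i(\alpha_2+\sin\psi).\end{aligned}$$

If $\alpha_1\ne0$, then $k=\alpha_2=0$ and $a\cdot H\equiv\gamma$, contradicting (14). If $\alpha_1=0$, then (14) gives
$$\cos\psi_0\,(\gamma S\cos\psi_0-k\sin\psi_0)=0.$$
This equation has only real solutions, again a contradiction. This proves (b).

#### 4) Three independent axes

We show that no nonempty submanifold $Z$ on which the joint axes span $\mathbb R^3$ can satisfy
$$\dim(TZ\cap\ker A)\ge n-1\quad\text{everywhere on }Z. \tag{15}$$
Such a $Z$ would have $\operatorname{rank}A\le1$. It would be either open or a hypersurface with $TZ\subset\ker A$.

*The open case.* By analyticity, $\operatorname{rank}A\le1$ on all of $\mathbb T^n$. By (P), we can choose a point of $Z$ where no column vanishes. Keep three joints with independent axes, lock the others, and renumber the three as 1, 2, 3.

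Each of the pairs $(1,2)$ and $(1,3)$ has a smooth kernel line field near this point, and hence a reactionless arc. By Step 3(a), both pairs have $\varrho\epsilon=0$. By (13), $h_2$ and $h_3$ are nonzero multiples of $a_2$ and $a_3$. The rank is therefore at least two, a contradiction.

*The hypersurface case.* By (P), every coordinate direction is transverse to $Z$ on a dense open subset. At a point of that subset, keep three joints with independent axes and lock the others. We obtain a three-joint arm and a surface $\phi_2=\Phi(\phi_1,\phi_3)$ tangent to $\ker A$ and transverse to all three coordinate directions. Its slices with $\phi_1$ fixed are reactionless arcs of the pair $(2,3)$.

If the base CM lies on axis 1, changing $\phi_1$ only rotates the columns of $A$. Then $\operatorname{rank}A\le1$ on an open set, which was excluded above.

If the last CM lies on axis 3, then (13) gives $\epsilon=\sigma=0$ and $g=0$ for the pair $(2,3)$. The moments of the last link of order at most two are then independent of $\phi_3$, and so is $A$. Again the rank is at most one on an open set.

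It remains to treat the case in which neither CM lies on its axis. Fix an origin on axis 2. The base of the pair $(2,3)$ consists of bodies 0 and 1. In the frame of link 1, its vector $c(\phi_1)$ describes a circle of positive radius in a plane normal to $a_1$. Since $a_1$ and $a_2$ are not parallel,
$$a_2\cdot c\ \text{ has trigonometric degree exactly 1},\qquad |c|^2\ \text{ has degree at most 1}. \tag{16}$$

The circle meets axis 2 at most twice, so Step 3(b) gives $\Pi\not\equiv0$. The functions $H,G,s$ and the form $\Pi$ do not depend on $\phi_1$. Fix $\phi_3$ so that $a_2\cdot s'\ne0$ and the coefficients of $\Pi$ do not all vanish.

The slope $\nu=\partial\Phi/\partial\phi_3$ is a root of the nonzero polynomial $\Pi(\nu,1)$. Being continuous, it is constant in $\phi_1$. In the frame of link 2, equation (3) now gives
$$\nu H+G=c\times(\nu\,a_2\times s+s').$$
Everything here except $c$ is independent of $\phi_1$, and the vector in parentheses is nonzero. So $c$ moves on a straight line in this frame.

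Both quantities in (16) are unchanged by rotation about axis 2. On a line along which $a_2\cdot c$ varies, $|c|^2$ is a quadratic polynomial in $a_2\cdot c$ with positive leading coefficient. It therefore has trigonometric degree 2, contradicting (16). This excludes (15).

We now combine the steps. For position with $n\le3$, condition (11) would make $A$ vanish on an open set, contrary to (P). For orientation or pose, (11) makes the axes span $\mathbb R^3$. If $n\le m+1$, it also implies (15). We have proved the following.

**Theorem 2.** *Every free-floating serial revolute arm with solid links is obstructed for position if $n\le3$, for orientation if $n\le4$, and for pose if $n\le7$. At $p_0=0$, the least numbers of joints with which some such arm tracks a nonempty open set of trajectories are therefore 4, 5 and 8.*

### D. Lower Bound Considering the Payload

The uncertainty in [1] includes a captured target. Fix an arm with $n\le8$, and attach to its last link a payload of mass $m_p>0$. Its CM $c_p$ and inertia tensor $I_p$, in the link frame, range over an open subset of $\mathbb R^9$.

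Let $(x,R)$ be the unloaded pose map, $A_0$ the unloaded coupling matrix and $M$ the unloaded mass. Let $\omega$ be the angular velocity of the last link relative to the spacecraft. Then
$$A\dot\phi=A_0\dot\phi+\frac{Mm_p}{M+m_p}\,\chi\times\dot\chi+RI_pR^T\omega,\qquad \chi=x+Rc_p. \tag{17}$$
The loaded pose is $\big(x-\frac{m_p}{M+m_p}\chi,\ R\big)$, a diffeomorphic image of $(x,R)$. So the regular configurations, where the pose map has rank six, do not depend on the payload.

Fix a regular $\phi$ and a unit vector $\ell$, and suppose $\ell^TA=0$. Joint velocities with $\omega=0$ and arbitrary $\dot x$ show that $\ell\times\chi$ is determined. This confines $c_p$ to a line. Given $c_p$, arbitrary values of $\omega$ determine $I_pR^T\ell$. This confines $I_p$ to a three-dimensional affine space.

The semialgebraic set of all such $(\phi,\ell,c_p,I_p)$ thus has dimension at most $n+2+1+3\le14$. Outside a set of payloads of dimension at most eight, its fiber has dimension at most five.

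On the other hand, a manifold satisfying (11) has dimension at least six. It consists of regular configurations with $\operatorname{rank}A\le n-6\le2$. It therefore cannot exist for these payloads, and Step 1 applies.

Nine joints suffice. In the arm of Table I, replace joint 5 by two coaxial joints. Move half the mass and second moment of link 4 into a rotor between them, centered at $o_5$. The unloaded pose map is unchanged. The three rotors supply momentum along $v,w,u$, which are independent under (10), so they can make $A\dot\phi=p_0$ for any payload.

**Theorem 3.** *Fix a free-floating serial revolute arm with solid links and at most eight joints, and fix a positive payload mass. For almost every payload CM and inertia tensor, the loaded arm is obstructed for pose, even if these parameters are known. One nine-joint arm tracks a nonempty open set of pose trajectories for every payload and every $p_0$.*

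## IV. WORKED EXAMPLE

For the arm of Table I, choose the zero of $q_4$ so that $u\cdot v=\frac12\sin q_4$. Consider the periodic motion
$$q_1=\sin t,\qquad q_4=\arcsin\left(\tfrac12\cos t\right),$$
with the other $q_j$ constant. Equation (9) gives
$$\dot\phi_1=-83\cos t,\qquad \dot\phi_6=-5\cos^2t-10\sqrt3\,\dot q_4.$$

The spacecraft remains at rest. After one period, the pose and the first rotor return to their initial values, while the second rotor has turned through $-5\pi$. Its angle therefore depends on the path, and a fixed gear train could not produce it.

The matrix $A$ has rank two at every configuration. The right pseudoinverse $A^T(AA^T)^{-1}$ on which [1] is based does not exist for this arm, which is why the arm falls outside the usual count.

## V. CONCLUSION

For serial revolute arms with solid links and zero momentum, the joint count assumed in [1] can be lowered by exactly two for position and by exactly one for orientation and for pose. The lower bounds cover every design and allow full preview of the trajectory. For pose, the saving disappears when one arm must carry arbitrary payloads.

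The parameters in Table I were chosen for easy verification. The links are bulky, and the tool axis stays within $30^\circ$ of a plane. The least mass and the largest orientation workspace attainable with eight joints remain open.
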